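# Unknown Near-Field Range Can Accelerate Thompson Sampling for Single-Path RIS Beamforming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near-field propagation adds a range parameter to the channel of a reconfigurable intelligent surface (RIS) and is usually expected to slow down beam learning. This paper shows that it can have the opposite effect on Thompson sampling (TS). We consider a linear RIS with $N$ elements and one Fresnel path of known amplitude, whose phase, angle, and curvature are uniformly distributed. Let $D$ be the curvature range in beamwidths and $\gamma\ge1$ the signal-to-noise ratio (SNR) under perfect beamforming. Every policy needs $\Omega(N/\gamma)$ slots to acquire the path, and every policy that plays steering vectors of possible paths needs $\Omega(N/(D+\sqrt\gamma))$. For $D\le2\sqrt N$ and $C_0D\ln N\le\gamma=o(D^2)$, with $C_0$ an absolute constant, we determine the limit law of the acquisition time of exact-posterior TS as $N\to\infty$. In units of $N/D$, the law is given by random sequential adsorption of chords and has a tail of order $x^{-\sqrt2}$. If also $D^2\ln N=o(N)$, it gives the exact asymptotic Bayesian regret on this time scale. For $D=\sqrt N$ and $\gamma=C_0\sqrt N\ln N$, and up to logarithmic factors, TS learns the beam in $N^{1/2}$ slots, but needs at least $N^{3/4}$ slots if it is told the curvature.

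## I. Introduction

A passive RIS must learn its phase configuration from scalar pilot observations. Xu, Chen, and Kam [1] cast this task as a Bayesian bandit under hybrid near/far-field propagation and solve it by TS. They show that a cascaded path is again a Fresnel steering vector, and they build an angle-distance dictionary on this fact. Their sublinear regret guarantee is conditional and assumes unstructured Rayleigh fading. It leaves open how quickly posterior sampling can learn a geometric channel, and what the near field costs.

In codebook design, the near field is a cost, because each angle must be paired with several ranges [2], [3]. It is also known that a beam with the wrong curvature spreads over an interval of angles [4]. Hand-designed training schemes exploit this spreading [5], [6]. TS has been applied to near-field training and tracking in [7], [8], but we are not aware of an analysis of its acquisition time.

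General bandit theory does not settle the question. Information-theoretic regret bounds [9] hold for all priors, and the recent sharper results in [10], [11] concern Gaussian priors. For a one-sparse parameter, TS may test the candidates one at a time [12]. This suggests that additional range candidates should make it slower.

We show that they can make it polynomially faster. A sampler that is unsure of the range focuses at the wrong depth, and each defocused beam tests many angles. The analysis faces two difficulties. First, every miss favors the curvature just played, so the posterior gradually loses the diversity that made the beams wide. Second, weak sidelobe observations perturb the posterior in every slot, and the number of slots grows with $N$.

All results concern the single-path model of Section II.

- We prove lower bounds of order $N/\gamma$ for arbitrary policies and $N/(D+\sqrt\gamma)$ for steering policies. The first is the analogue of the adaptive-sensing bound in [13].
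- For $D\le2\sqrt N$ and $C_0D\ln N\le\gamma=o(D^2)$, we obtain the limit law of the acquisition time of exact-posterior TS. Its scale $N/D$ is optimal among steering policies.
- If also $D^2\ln N=o(N)$, we obtain the limiting learning curve and Bayesian regret. Without this extra condition, we locate the learning time within a factor $\ln N$.
- In the same SNR window, revealing the curvature raises the acquisition time of TS to $\Omega(N/\sqrt\gamma)$. Hence no guarantee that is uniform over single-path priors can reach the scale $N/D$.

The limit process is a form of random sequential adsorption. Its growth exponent $\sqrt2-1$ for thin segments is due to Tarjus and Viot [14], and the locality argument that we use is standard in that field [15]. We also use comparison with a pure-noise experiment [16], the information-ratio method [9], and a covering bound on mutual information [17]. The main new step is the reduction of noisy TS to the adsorption process.

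Section II sets up the model, and Section III gives the lower bounds. Section IV analyzes TS, Section V compares the near and far fields, and Section VI concludes.

## II. System Model and Problem Formulation

### A. System Model

Consider the narrowband single-antenna link of [1], with half-wavelength element spacing $d$ and one path on each hop. By [1, Proposition 1], the cascaded channel is proportional to a vector with entries $\exp\{j\pi(-n\vartheta+n^2d\mu/2)\}$. Here $\vartheta\in[-1,1]$ is the folded angle, and the curvature $\mu$ is the sum of $(1-\vartheta_i^2)/r_i$ over the two hops, with angles $\vartheta_i$ and ranges $r_i$.

Put $u=-N\vartheta/2$, $w=N^2d\mu/2$, and $v=u+w$. For $\theta=(u,v)$, define

$$[\mathbf s_\theta]_n=\frac1{\sqrt N}\exp\Big\{j2\pi\Big(\frac{un}{N}+\frac{(v-u)n^2}{2N^2}\Big)\Big\},\qquad n=0,\dots,N-1. \tag{1}$$

Thus $u$ and $v$ are the local spatial frequencies at the two ends of the array, in beamwidths. We call $w$ the curvature of $\theta$ and identify $(u,v)$ with $(u+N,v+N)$.

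The true path $\theta_*$ has the uniform distribution $\Pi$ on

$$\Theta=\{(u,v):0\le v-u\le D\}.$$

This prior is the continuous counterpart of a uniform grid in $(\vartheta,\mu)$, the type of grid used in [1]. We call $D$ the *depth*. The far field is $D=0$. Letting $1/\mu$ go down to the minimum range in [1] gives $D\approx1.14\sqrt N$.

The channel is $\mathbf h=\sqrt N g\,\mathbf s_{\theta_*}$, where $g$ is independent of $\theta_*$ and uniform on the unit circle. In slot $t$, the RIS applies a unit-modulus vector $\mathbf b_t$, and $\mathbf b_t^\top\mathbf h$ is observed in complex Gaussian noise of variance $\sigma^2$. With $\mathbf a_t=\mathbf b_t^*/\sqrt N$ and $\gamma=N^2/\sigma^2$, the normalized observation is

$$y_t=\sqrt\gamma\,g\,\mathbf a_t^{\mathrm H}\mathbf s_{\theta_*}+\xi_t,\qquad \xi_t\sim\mathcal{CN}(0,1)\ \text{i.i.d.} \tag{2}$$

We assume $\gamma\ge1$ and $D\le N/2$ throughout. The symbols $c$ and $C$ denote positive absolute constants that may change between lines, and asymptotic statements about policies refer to $N\to\infty$.

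### B. Policies and Performance Measures

A policy chooses $\mathbf a_t$ from the past observations and its internal randomness. It is a *steering policy* if, up to a common phase, $\mathbf a_t=\mathbf s_{\theta_t}$ for some $\theta_t\in\Theta$ in every slot.

TS draws a channel from the exact posterior and aligns the RIS phases to it. It is therefore the steering policy that draws $\theta_t$ from the posterior of $\theta_*$. The algorithms in [1] use the same alignment rule with a Gaussian or sparse-Bayesian-learning posterior.

Let $G_t(\theta)=|\mathbf a_t^{\mathrm H}\mathbf s_\theta|^2$, and let $G_t=G_t(\theta_*)\in[0,1]$ be the normalized gain. The acquisition time and the Bayesian received-power regret of [1] are

$$\tau=\min\{t:\gamma G_t\ge1\},\qquad \mathcal R_T=N^2\sum_{t=1}^T\mathbb E[1-G_t].$$

Thus $\tau$ is the first slot in which the received SNR reaches 0 dB.

## III. Limits of Beam Acquisition

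### A. Beam Crossing

Picture $\theta=(u,v)$ as a chord joining the point $u$ on one line to the point $v$ on a parallel line. Let $\operatorname{gap}(\theta,\theta')$ be the distance from $N\mathbb Z$ to the interval with endpoints $u-u'$ and $v-v'$. Two paths *cross* if their gap is zero. Physically, their local frequencies then agree somewhere on the aperture.

The following lemma is a uniform form of the coherence estimates in [2], [4].

**Lemma 1 (Gain of Crossing and Non-crossing Beams).** *There are absolute constants $c_1\in(0,1]$, $C_1$, and $N_0$ with the following properties. If $\theta$ and $\theta'$ do not cross, then*

$$|\mathbf s_{\theta'}^{\mathrm H}\mathbf s_\theta|\le C_1/\operatorname{gap}(\theta,\theta').$$

*If they cross, $|w-w'|\le N/2$, and $N\ge N_0$, then*

$$|\mathbf s_{\theta'}^{\mathrm H}\mathbf s_\theta|^2\ge c_1/(1+|w-w'|).$$

*Proof:* See Appendix A.

Lemma 1 shows that a beam illuminates about $|w-w'|$ beamwidths through defocusing, and at most order $\sqrt\gamma$ more through its sidelobes. We set $C_0=64/c_1$ and analyze TS in the window

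$$1\le D\le2\sqrt N,\qquad C_0D\ln N\le\gamma=o(D^2). \tag{3}$$

In this window, $\ln N=o(D)$, and defocusing dominates the sidelobes. For large $N$, every steering beam that crosses $\theta\in\Theta$ satisfies

$$\gamma G_t(\theta)\ge32\ln N. \tag{4}$$

The mean SNR $\gamma/N$ of an unconfigured surface tends to zero.

### B. Comparison with Pure Noise

Let $\mathbb P_0$ describe the experiment in which the policy is fed $y_t=\xi_t$. The likelihood ratio of slot $s$ is

$$\Lambda_s(\theta,g)=\exp\{2\operatorname{Re}(m_s^*y_s)-|m_s|^2\},\qquad m_s=\sqrt\gamma\,g\,\mathbf a_s^{\mathrm H}\mathbf s_\theta.$$

The posterior density of $\theta_*$ after $t$ slots is proportional to $L_t(\theta)=\mathbb E_g\prod_{s\le t}\Lambda_s(\theta,g)$.

**Lemma 2 (Effect of Weak Observations).** *Fix a policy. Let the sets $V_s\subseteq\Theta$ be determined by its internal randomness and $y_1,\dots,y_{s-1}$, and suppose that always*

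$$\int_{V_s}\min\{1,\gamma G_s(\theta)\}\,d\Pi\le\omega.$$

*Define $\widetilde L_t(\theta)=\mathbb E_g\prod_{s\le t:\,\theta\in V_s}\Lambda_s(\theta,g)$. Then*

$$\mathbb E_0\int|\widetilde L_t-1|\,d\Pi\le5(t\omega)^{1/3}.$$

*Proof:* See Appendix B.

### C. Lower Bounds

**Theorem 1 (Acquisition Lower Bounds).** *For $t\ge1$, let $q_t=\max\{\mathbb P(\tau\le t),\mathbb E[G_t]\}$.*

*(a) Every policy satisfies $q_t\le C(t\gamma/N)^{1/3}$.*

*(b) Every steering policy satisfies*

$$q_t\le\frac{tD}{2N}+C\Big(\frac{t\sqrt\gamma}{N}\Big)^{1/3}.$$

*(c) If the true curvature is revealed before the first slot, then TS satisfies $q_t\le C(t\sqrt\gamma/N)^{1/3}$, whatever the depth.*

*Proof:* See Appendix C.

Part (a) applies in particular to both algorithms of [1]. In the window (3), parts (a) and (b) are attained by chirp sweeps of the kind used in [6].

**Proposition 1 (Matching Sweeps).** *Assume (3) and let $N$ be large. Some policy has $\tau\le CN/\gamma$ surely. Some steering policy has $\mathbb P(\tau\le2k)\ge\min\{1,kD/N\}$ for every integer $k\ge1$.*

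*Proof:* See Appendix C.

Consequently, the best possible limit law of $\tau D/N$ for a steering policy is uniform on $[0,2]$.

## IV. Performance Analysis of Thompson Sampling

### A. The Limit Process

Let chords arrive in the strip $\mathbb S=\{(u,v)\in\mathbb R^2:0\le v-u\le1\}$ as a Poisson process of unit rate per unit area and time. Two chords cross if $(u-u')(v-v')\le0$. An arriving chord is accepted if it crosses no previously accepted chord.

Let $\Phi(\lambda)$ be the probability that the test chord $(0,w)$, with $w$ uniform on $[0,1]$, crosses no chord accepted by time $\lambda$. Define

$$\nu(\lambda)=\int_0^\lambda\Phi(s)\,ds,\qquad S(x)=\Phi(\nu^{-1}(x)). \tag{5}$$

Thus $S(x)$ is the fraction of the strip that is still free when $x$ chords per unit length have been accepted. It does not depend on any system parameter.

**Proposition 2 (Shape of the Limit Law).** *The function $S$ is well defined, continuous, and nonincreasing on $[0,\infty)$. It satisfies $S(x)=1-x/3+O(x^2)$ as $x\to0$, and*

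$$c\,x^{-\sqrt2}\le S(x)\le C\,x^{-\sqrt2},\qquad x\ge1.$$

*Proof:* See Appendix D.

### B. Acquisition Time

**Theorem 2 (Limit Law of the Acquisition Time).** *Under (3), TS satisfies, for every fixed $x>0$,*

$$\mathbb P(\tau>xN/D)\longrightarrow S(x).$$

*Proof:* See Appendix E.

Theorem 2 shows that TS acquires the path on the best time scale available to steering policies. It is nevertheless slower than the best sweep. Its initial success rate is $1/3$ rather than $1/2$, and its limit law has finite mean but infinite variance.

The heavy tail has a simple cause. A candidate that survives between two nearby beams must have nearly the same curvature as they do. Later beams are therefore less defocused relative to the survivors around them, and each tests fewer of them.

### C. Learning Curve and Bayesian Regret

A crossing beam only guarantees a gain of order $1/D$. The next lemma bounds the regret incurred afterwards. Let $\tau_\times$ be the first slot in which $\theta_t$ crosses $\theta_*$.

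**Lemma 3 (Regret after the First Crossing).** *Under (3), for large $N$ and all $T\le N$, TS satisfies*

$$\frac{\mathcal R_T}{N^2}\le\mathbb E\min\{\tau_\times,T\}+C\sqrt{DT\ln N}+\frac{CT}{\sqrt D}.$$

*Moreover, $\mathbb E[G_t]$ is nondecreasing in $t$.*

*Proof:* See Appendix F.

**Theorem 3 (Learning Curve and Regret).** *Assume (3), and run TS.*

*(a) If $t/(N/D+D\ln N)\to\infty$, then $\mathbb E[G_t]\to1$.*

*(b) If $D^2\ln N=o(N)$ and $T=\lfloor xN/D\rfloor$ for a fixed $x>0$, then*

$$\mathbb E[G_T]\to1-S(x),\qquad \mathcal R_T=(1+o(1))\,\frac{N^3}{D}\int_0^xS(s)\,ds.$$

*Proof:* See Appendix F.

Theorem 3 needs no information-growth assumption. Learning finishes after $o(N)$ slots, before the information matrix used in the analysis of [1] has full rank.

## V. Comparison of Near-Field and Far-Field Learning

**Corollary 1 (Knowing the Curvature Slows TS).** *Let $D=\sqrt N$ and $\gamma=C_0\sqrt N\ln N$. Suppose that*

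$$\frac{t}{\sqrt N\ln N}\to\infty,\qquad t=o\Big(\frac{N^{3/4}}{\sqrt{\ln N}}\Big).$$

*Then TS has $\mathbb E[G_t]\to1$. At the same SNR, TS has $\mathbb E[G_t]\to0$ if it is told the curvature, or if the prior is the far-field prior.*

*Proof:* Apply Theorem 3(a), Theorem 1(c), and Theorem 1(b) with depth zero. ∎

The lower limit on the SNR in (3) can be removed by holding each beam for several slots.

**Corollary 2 (Lower SNR).** *Let $D\le2\sqrt N$, $\ln N=o(D)$, and $1\le\gamma=o(D^2)$. Put $t_0=N/\min\{\gamma,D\}$. If TS holds each beam for $k=\lceil C_0D\ln N/\gamma\rceil$ slots, then $\mathbb E[G_t]\to1$ whenever $t/(t_0\ln^2N)\to\infty$. Conversely, if $t=o(t_0)$, then $\mathbb E[G_t]\to0$ for every steering policy, and for every policy when $\gamma\le D$.*

*Proof:* The average of $k$ pilots is a sufficient statistic with peak SNR $k\gamma$, which satisfies (3). Since $k(N/D+D\ln N)\le Ct_0\ln^2N$, Theorem 3(a) gives the first claim. The converse follows from Theorem 1(a) and (b). ∎

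A far-field link can obtain the same acceleration. Draw $w$ uniformly from $[0,D]$ once, multiply element $n$ of every configuration by $e^{j\pi wn^2/N^2}$, and withhold $w$ from the sampler. The sampler then faces exactly the model (2) with depth $D$.

## VI. Conclusion

For a single Fresnel path with a uniform prior, and in the window (3), exact-posterior TS behaves as random sequential adsorption until it finds the path. This gives its acquisition law and shows that range uncertainty can save a polynomial number of slots. In this window, the acquisition time scale can be improved by only a constant factor with steering vectors, and by a factor of order $\gamma/D$ with arbitrary configurations.

The results on TS are asymptotic, and the exact learning curve leaves out the largest depths, where a factor $\ln N$ remains. We have not proved upper bounds for $\gamma$ of order $D^2$ or larger, which is where the simulations in [1] lie. Multipath channels and approximate posteriors also remain open.

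## Appendix A: Proof of Lemma 1

We use two classical facts about a real function $f$ with a continuous monotone derivative on an interval. Sums run over the integers in that interval.

- If $f'$ stays at distance at least $\delta$ from $\mathbb Z$, then $|\sum e^{j2\pi f(n)}|\le C_1/\delta$ [18, Theorem 2.1].
- If $|f'|\le1/2$, then $\sum e^{j2\pi f(n)}$ differs from $\int e^{j2\pi f}$ by at most an absolute constant [19, Lemma 4.8].

By (1), $\mathbf s_{\theta'}^{\mathrm H}\mathbf s_\theta=N^{-1}\sum_ne^{j2\pi f(n)}$, where $f'$ runs linearly from $(u-u')/N$ to $(v-v')/N$ on $[0,N]$. The first fact gives the non-crossing bound.

For crossing paths, choose representatives such that $f'(Nx_0)=0$ for some $x_0\in[0,1]$. Put $\kappa=|w-w'|$, so that $|f'|\le\kappa/N\le1/2$. The second fact gives

$$|\mathbf s_{\theta'}^{\mathrm H}\mathbf s_\theta|\ge\Big|\int_0^1e^{j\pi\kappa(x-x_0)^2}dx\Big|-\frac CN.$$

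If $\kappa\le1/4$, the real part of the integral is at least $\cos(\pi/4)$. Otherwise, its imaginary part is

$$\frac{F(x_0\sqrt\kappa)+F((1-x_0)\sqrt\kappa)}{\sqrt\kappa},\qquad F(z)=\int_0^{z^2}\frac{\sin\pi s}{2\sqrt s}\,ds.$$

The lobes of the last integrand alternate in sign and decrease in area. Hence $F$ is positive on $(0,\infty)$ and has a positive limit, so $F\ge c$ on $[1/4,\infty)$. One of the two arguments is at least $1/4$.

In both cases, the integral has modulus at least $c(1+\kappa)^{-1/2}$. Since $\kappa\le N/2$, this dominates $C/N$ for large $N$. ∎

## Appendix B: Proof of Lemma 2

The left side is at most 2, so we may assume $0<\epsilon:=(t\omega)^{2/3}\le1$. Fix $(\theta,g)$, and let $M$ be the product defining $\widetilde L_t$ before averaging over $g$. Put

$$\mathcal E_s(\theta)=\sum_{i\le s}\mathbf 1\{\theta\in V_i\}\,\gamma G_i(\theta),$$

which is determined before $y_s$ is observed. Let $M'$ retain only the factors of $M$ with $\mathcal E_s\le\epsilon$.

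Under $\mathbb P_0$, the conditional mean of $\Lambda_s$ is 1, and that of $\Lambda_s^2$ is $e^{2\gamma G_s(\theta)}$. Therefore $\mathbb E_0M=\mathbb E_0M'=1$ and $\mathbb E_0M'^2\le e^{2\epsilon}$. This gives $\mathbb E_0|M'-1|\le3\sqrt\epsilon$.

Since $M=M'$ on $\{\mathcal E_t\le\epsilon\}$,

$$\mathbb E_0|M-1|=2\mathbb E_0(1-M)_+\le3\sqrt\epsilon+2\mathbb P_0(\mathcal E_t>\epsilon).$$

Because $\epsilon\le1$, we also have

$$\mathbf 1\{\mathcal E_t>\epsilon\}\le\epsilon^{-1}\sum_{s\le t}\mathbf 1\{\theta\in V_s\}\min\{1,\gamma G_s(\theta)\}.$$

Averaging over $(\theta,g)$ gives the bound $3\sqrt\epsilon+2t\omega/\epsilon=5(t\omega)^{1/3}$. ∎

## Appendix C: Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* In Lemma 2, put $U_t=\bigcap_{s\le t}V_s$, on which $L_t=\widetilde L_t$. For any function $H\in[0,1]$ of the path and the history up to slot $t$, a change of measure gives

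$$\Big|\mathbb E[H(\theta_*)\mathbf 1\{\theta_*\in U_t\}]-\mathbb E_0\int_{U_t}H\,d\Pi\Big|\le5(t\omega)^{1/3}. \tag{6}$$

Take $H_t(\theta)=\max_{s\le t}\min\{1,\gamma G_s(\theta)\}$. Then

$$\mathbb E[H_t(\theta_*)\mathbf 1\{\theta_*\in U_t\}]\le t\omega+5(t\omega)^{1/3}. \tag{7}$$

The variable $H_t(\theta_*)$ dominates both $G_t$ and $\mathbf 1\{\tau\le t\}$. Combining (7) with (6) for $H=1$ yields

$$q_t\le\mathbb E_0\Pi(U_t^c)+11(t\omega)^{1/3}, \tag{8}$$

where the case $t\omega>1$ is trivial.

For (a), take $V_s=\Theta$. Parseval's identity in $u$ gives $\int G_s\,d\Pi=1/N$, so $\omega=\gamma/N$ is admissible.

For (b), let $V_s$ be the set of paths that do not cross $\theta_s$. At a fixed curvature $w$, the crossing values of $u$ form an arc of length $|w-w_s|$, and the gap is the distance to this arc. Hence $\Pi(V_s^c)\le D/(2N)$. By Lemma 1, we may take

$$\omega=\frac2N\int_0^\infty\min\Big\{1,\frac{C_1^2\gamma}{z^2}\Big\}dz=\frac{4C_1\sqrt\gamma}{N}. \tag{9}$$

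Substitution into (8) proves (b).

For (c), all posterior samples have the true curvature. The quadratic phases then cancel in (2), and part (b) applies with depth zero. ∎

*Proof of Proposition 1.* Put $B=c_1\gamma/2$. By (3), $2D\le B\le N/2$ for large $N$. The beam $(iB/2,\,iB/2+B)$ crosses every path in $\Theta$ with $u\in[iB/2,(i+1)B/2]$. By Lemma 1, the resulting SNR is at least $c_1\gamma/(1+B)\ge1$. Thus $\lceil2N/B\rceil$ slots suffice.

For the steering policy, play $(iD,(i+1)D)$ and $((i+1)D,(i+1)D)$ for $i=0,1,\dots$. A path with $u\in[iD,(i+1)D]$ crosses the first beam if $v\le(i+1)D$, and the second otherwise. The claim follows from (4). ∎

## Appendix D: Proof of Proposition 2

### A. Existence and Law of Large Numbers

Call a chord *free* if it crosses no accepted chord. The chords in $\mathbb S$ that cross a given chord occupy area at most $1/2$, and their $u$-coordinates are within distance 1 of its own.

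A *chain* is a sequence of arrivals with decreasing times in $[0,\lambda]$, in which the first crosses the test chord and each later one crosses its predecessor. The expected number of chains of length $k$ is at most $(\lambda/2)^k/k!$. Thus finitely many arrivals decide whether a chord is free, and the process is well defined.

The function $\Phi$ is nonincreasing. The area bound shows that it is $1/2$-Lipschitz and at least $e^{-\lambda/2}$. The mean crossing area is $\int_0^1\!\int_0^1|w-w'|\,dw\,dw'=1/3$, and chains of length two have probability $O(\lambda^2)$. Hence $\Phi(\lambda)=1-\lambda/3+O(\lambda^2)$, which gives the expansion of $S$.

Now run the process on the cylinder $\mathbb S_\ell$ obtained by identifying $(u,v)$ with $(u+\ell,v+\ell)$. Let $U^\circ(\lambda)$ be its free set and $K^\circ(\lambda)$ its number of accepted chords. We claim that, as $\ell\to\infty$,

$$|U^\circ(\lambda)|/\ell\to\Phi(\lambda),\qquad K^\circ(\lambda)/\ell\to\nu(\lambda)\qquad\text{in }L^1. \tag{10}$$

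To see this, compute the status of each chord using only the arrivals within $u$-distance $k$. The result is wrong with probability at most $(\lambda/2)^k/k!$. For large $\ell$, these local indicators have the same law as on $\mathbb S$, and they are independent at distances greater than $2k$. Their spatial average therefore has variance $O(k/\ell)$. Letting $\ell\to\infty$ and then $k\to\infty$ proves the first limit.

The process $K^\circ(\lambda)-\int_0^\lambda|U^\circ(s)|\,ds$ is a martingale with variance at most $\ell\lambda$. This proves the second limit.

### B. Decomposition into Cells

Put $p=\sqrt2-1$. We will show that

$$c\lambda^p\le\nu(\lambda)\le C\lambda^p,\qquad\lambda\ge1. \tag{11}$$

Accepted chords are ordered coordinatewise. The free set between consecutive chords $(u_0,v_0)$ and $(u_1,v_1)$ is the *cell* $(I\times J)\cap\mathbb S$, where $I=(u_0,u_1)$ and $J=(v_0,v_1)$. Cells evolve independently. Each splits into two at a uniform point, at a rate equal to its area.

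Write $A=|I||J|$. A cell is *large* if $|I|+|J|>1$ and *small* otherwise. A small cell is *full* if $I\times J\subseteq\mathbb S$ and *cut* otherwise.

*Full cells.* Each child of a full cell is full, with relative area distributed as $W=XY$ for independent uniform $X,Y\in[0,1]$. We have $\mathbb EW^p=1/2$ and $\mathbb EW^{p-1}=p^{-2}$.

Let $m(A\lambda)$ be the expected number of pieces of a full cell after time $\lambda$. It is at most $1+A\lambda$, and conditioning on the first split gives

$$m'(s)+m(s)=2\mathbb E\,m(Ws),\qquad m(0)=1. \tag{12}$$

The tangent-line bound for the concave function $z^p$ at $z=W(1+11s)$ gives

$$2\mathbb E(1+11Ws)^p\le(1+11s)^p+p(2p^{-2}-1)(1+11s)^{p-1}.$$

Since $2p^{-2}-1<11$, the function $(1+11s)^p$ is a supersolution of (12). Concavity also gives $(1+Ws)^p\ge(1+s)^{p-1}(sW^p+1)$, so

$$2\mathbb E(1+Ws)^p\ge(1+s)^p+(1+s)^{p-1}.$$

Thus $(1+s)^p$ is a subsolution. The integral form of (12) is a Volterra equation with a nonnegative kernel, so

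$$(1+s)^p\le m(s)\le(1+11s)^p. \tag{13}$$

In particular, a full cell produces at most $(11A\lambda)^p$ splits in expectation within time $\lambda$.

*Cut cells.* On $I\times J$, the difference $v-u$ ranges over an interval of length $|I|+|J|$. A small rectangle therefore leaves the strip on at most one side. By the symmetry $(u,v)\mapsto(v-1,u)$, assume that this side is $v<u$.

Put $z=u_1-v_0>0$, $a=v_0-u_0\ge0$, and $b=v_1-u_1\ge0$. Then $|I|=a+z$, $|J|=b+z$, and the cell has area $A-z^2/2$. After a split at $(u,v)$, the children have overlaps $z'=(u-v_0)_+$ and $z'=(u_1-v)_+$. A child is cut exactly when $z'>0$. With $r=2p$,

$$\mathbb E\sum z'^r=\frac{\int_0^zs^r\,(a+b+2(z-s))\,ds}{ab+(a+b)z+z^2/2}\le z^r\max\Big\{\frac1{r+1},\frac4{(r+1)(r+2)}\Big\}\le\frac45z^r.$$

Let $A'$ denote the rectangle area of a child. If $z\ge\max\{|I|,|J|\}/4$, then $\sum A'^p\le2A^p\le8z^r$.

Otherwise, assume by symmetry that $z<|J|/4$. The cell then fills at least $7/8$ of its rectangle. The first child has $\mathbb EA'^p\le\frac87\cdot\frac12A^p$, and the second is cut with probability at most $\frac87\cdot\frac14$.

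In both cases, the expected sum of $A'^p$ over the cut children is at most $\frac67A^p+8z^r$. For $\Psi=A^p+160z^r$, it follows that

$$\mathbb E\sum_{\text{cut children}}\Psi'\le\tfrac67A^p+136z^r\le\tfrac67\Psi.$$

Hence the expected sum of $A^p$ over a cut cell and all its cut descendants is at most $7\Psi\le C$.

Each of these cells splits within time $\lambda$ with probability at most $\min\{1,A\lambda\}\le(A\lambda)^p$, and it has at most two full children. By (13), any small cell and its descendants produce at most $C\lambda^p$ splits in expectation within time $\lambda$.

*Large cells.* Put $\varsigma=|I|+|J|$, which is additive under splitting. A cell is convex, so $u+v$ has a concave density on an interval of length $\varsigma$. This density is at most $2/\varsigma$. With probability at least $1/2$, both children therefore have size at least $\varsigma/8$.

The sum of $(\varsigma-1/8)_+$ over all cells never increases. Each split of a large cell decreases it by at least $1/16$ in expectation. On $\mathbb S_\ell$, it is at most $2\ell$ after the first arrival. Thus there are at most $32\ell$ splits of large cells in expectation, each creating at most two small cells.

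### C. Growth and Tail Exponents

The three estimates give $\mathbb EK^\circ(\lambda)\le C\ell\lambda^p$ for $\lambda\ge1$ and large $\ell$. By (10), this proves the upper bound in (11).

For the lower bound, consider the event that exactly two chords with $u\in[0,4]$ arrive by time 1, one in $[2,2.05]\times[2.5,2.55]$ and one in $[2.15,2.2]\times[2.65,2.7]$. This event has positive probability. On it, both chords are accepted and bound a full cell with $A\ge0.01$. Applying this to $\lfloor\ell/4\rfloor$ disjoint translates and using (10) and (13) gives the lower bound.

In particular, $\nu$ maps $[0,\infty)$ bijectively onto itself, so $S$ is well defined and continuous. For $k>1$, monotonicity of $\Phi$ gives

$$\frac{\nu(k\lambda)-\nu(\lambda)}{(k-1)\lambda}\le\Phi(\lambda)\le\frac{\nu(\lambda)}\lambda.$$

With a sufficiently large fixed $k$, (11) shows that $\Phi(\lambda)$ has order $\lambda^{p-1}$. Thus $S(x)$ has order $x^{(p-1)/p}=x^{-\sqrt2}$. ∎

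## Appendix E: Proof of Theorem 2

Put $\ell=N/D\to\infty$, $t=\lfloor x\ell\rfloor$, and $T=\lfloor(x+1)\ell\rfloor$. Let $U_s$ be the set of paths that cross none of the first $s$ beams. With $\omega$ as in (9), we have $T\omega=O(\sqrt\gamma/D)\to0$.

By (4), $\tau\le\tau_\times$. By (7), $\mathbb P(\tau\le t<\tau_\times)\to0$. Hence (6) gives

$$\mathbb P(\tau>t)=\mathbb P(\tau_\times>t)+o(1)=\mathbb E_0\Pi(U_t)+o(1). \tag{14}$$

It remains to show that $\Pi(U_t)\to S(x)$ in probability under $\mathbb P_0$.

*Coupling.* Divide both coordinates by $D$, so that $\Theta$ becomes $\mathbb S_\ell$. Take a unit-rate Poisson process of triples $(\theta,\lambda,\zeta)$ in $\mathbb S_\ell\times\mathbb R_+\times\mathbb R_+$, independent of the noise, and regard $\lambda$ as time.

After $s$ slots, let TS take as its next beam the next arrival with $\zeta\le L_s(\theta)$. This beam has density proportional to $L_s$, as required. Let $K(\lambda)$ count the beams taken by time $\lambda$. The adsorption process takes the arrivals that are free for it and have $\zeta\le1$.

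Stop the comparison at the time $\lambda_{\rm e}$ when TS takes its $T$th beam or first observes $|y_s|^2>2\ln N$. The second event occurs within $T$ slots with probability at most $T/N^2\to0$.

*Approximation of the posterior.* Fix $\lambda$. Apply Lemma 2 over $T$ slots, with the Poisson process as the internal randomness. Let $V_s$ be the non-crossing set of beam $s$ if that beam arrives by time $\lambda$, and let $V_s$ be empty otherwise. Denote the resulting function by $\widetilde L$.

On $U_{K(\lambda)}$, and for $\lambda<\lambda_{\rm e}$, we have $L_{K(\lambda)}=\widetilde L$. Before $\lambda_{\rm e}$, (4) shows that every crossing factor has $|m_s|\ge4|y_s|$, so

$$\Lambda_s\le e^{-|m_s|^2/2}\le N^{-16}.$$

Outside $U_{K(\lambda)}$, we therefore have $L_{K(\lambda)}\le N^{-16}\widetilde L$. In both cases, $|L_{K(\lambda)}-\mathbf 1_{U_{K(\lambda)}}|\le|\widetilde L-1|+N^{-16}$. Lemma 2 now gives

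$$\mathbb E_0\Big[\mathbf 1\{\lambda<\lambda_{\rm e}\}\int_{\mathbb S_\ell}|L_{K(\lambda)}-\mathbf 1_{U_{K(\lambda)}}|\,d\theta\Big]\le\ell\eta, \tag{15}$$

where $\eta=5(T\omega)^{1/3}+N^{-16}\to0$.

*Propagation of discrepancies.* Let $\Delta(\lambda)$ count the arrivals up to time $\min\{\lambda,\lambda_{\rm e}\}$ that are taken by exactly one of the two processes. Before $\lambda_{\rm e}$, it increases at rate $\int|L_{K(\lambda)}-\mathbf 1_{U^\circ(\lambda)}|\,d\theta$.

A chord that is free for exactly one process must cross one of these arrivals. The two free sets therefore differ by area at most $\Delta(\lambda)/2$. Together with (15), this yields

$$\mathbb E_0\Delta(\lambda)\le\int_0^\lambda\big(\ell\eta+\tfrac12\mathbb E_0\Delta(s)\big)\,ds.$$

By Gronwall's inequality, $\mathbb E_0\Delta(\lambda)\le\ell\eta\lambda e^{\lambda/2}=o(\ell)$ for every fixed $\lambda$.

*Return to slot time.* Fix $0<\epsilon<\min\{x,1\}$, and choose $\lambda_\pm$ with $\nu(\lambda_\pm)=x\pm\epsilon$. By (10), $K^\circ(\lambda_+)+\Delta(\lambda_+)<T$ with probability tending to one. Consequently, also with probability tending to one, $\lambda_{\rm e}>\lambda_+$ and $K(\lambda_-)\le t\le K(\lambda_+)$.

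The free sets decrease, so (10) and the bound on $\Delta$ give

$$S(x+\epsilon)-o(1)\le\Pi(U_t)\le S(x-\epsilon)+o(1)$$

in probability. Letting $\epsilon\to0$ and using (14) proves the limit for both $\tau$ and $\tau_\times$. ∎

## Appendix F: Proofs of Lemma 3 and Theorem 3

*Proof of Lemma 3.* Let $\mathcal F_t$ be generated by the beams and observations up to slot $t$. Put $\mathbf z=g\mathbf s_{\theta_*}$ and $\mathbf R_t=\mathbb E[\mathbf z\mathbf z^{\mathrm H}\mid\mathcal F_{t-1}]$.

Given $\mathcal F_{t-1}$, the TS sample $\mathbf z'$ is an independent copy of $\mathbf z$. Hence $\mathbb E[G_t]=\mathbb E\operatorname{tr}\mathbf R_t^2$. This is nondecreasing because $\mathbf R_t$ is a martingale and the squared Frobenius norm is convex.

*Localization.* Define the observable stopping time

$$\hat\tau=\min\{t:|y_t|\ge2\sqrt{2\ln N}\}.$$

With probability at least $1-1/N$, we have $|\xi_t|\le\sqrt{2\ln N}$ for all $t\le N$. On this event, (4) gives $\min\{\hat\tau,T\}\le\min\{\tau_\times,T\}$. The slots up to $\hat\tau$ therefore contribute at most $\mathbb E\min\{\tau_\times,T\}+T/N$ to $\mathcal R_T/N^2$.

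On the same event, $\hat\tau\le N$ implies $\gamma G_{\hat\tau}\ge1$. By Lemma 1, the gap between $\theta_*$ and $\theta_{\hat\tau}$ is then at most $C_1\sqrt\gamma\le D$. Thus $u_*$ is within circular distance $2D$ of $u_{\hat\tau}$.

The vectors $\mathbf s_{(i,i)}$, $i=0,\dots,N-1$, form an orthonormal basis. Let $\mathcal V$ be the span of those with $i$ within distance $4D$ of $u_{\hat\tau}$. Its dimension is at most $k=\lfloor9D\rfloor$. An index at distance $m>4D$ has gap at least $m-3D\ge m/4$ from $\theta_*$. By Lemma 1, the energy of $\mathbf z$ outside $\mathcal V$ is at most $C/D$.

Let $\beta_1\ge\beta_2\ge\cdots$ be the eigenvalues of $\mathbf R_t$, and put $\delta_t=\sum_{i>k}\beta_i$. On $\{\hat\tau<t\}$, the space $\mathcal V$ is determined by $\mathcal F_{t-1}$, and $\delta_t$ is at most the conditional mean energy outside $\mathcal V$. Hence

$$\mathbb E[\delta_t\mathbf 1\{\hat\tau<t\}]\le C/D+1/N. \tag{16}$$

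*One-slot regret.* Write $\mathbb E_t$ for expectation given $\mathcal F_{t-1}$, and put $\mathbf e=\mathbf z'-\mathbf z$. Then

$$1-G_t\le2(1-|\mathbf z'^{\mathrm H}\mathbf z|)\le2|\mathbf z'^{\mathrm H}\mathbf e|.$$

Expand in the eigenbasis of $\mathbf R_t$, and use $\|\mathbf e\|\le2$ and the Cauchy-Schwarz inequality. This gives

$$\mathbb E_t|\mathbf z'^{\mathrm H}\mathbf e|\le\sum_{i\le k}\sqrt{\beta_i\,\mathbb E_t|e_i|^2}+2\sqrt{\delta_t}\le\sqrt{kJ_t}+2\sqrt{\delta_t}, \tag{17}$$

where $J_t=\mathbb E_t[\mathbf e^{\mathrm H}\mathbf R_t\mathbf e]$. If $\mathbf z''$ is a further independent posterior sample, then $J_t=\mathbb E_t|\mathbf a_t^{\mathrm H}(\mathbf z''-\mathbf z)|^2$.

*Information bound.* Let $I_t$ be the mutual information between $\mathbf z$ and $(\mathbf a_t,y_t)$ under the current posterior. For a fixed beam, the observation laws under $\mathbf z$ and $\mathbf z''$ are at total variation distance

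$$\operatorname{erf}\big(\sqrt\gamma\,|\mathbf a_t^{\mathrm H}(\mathbf z''-\mathbf z)|/2\big)\ge c\,|\mathbf a_t^{\mathrm H}(\mathbf z''-\mathbf z)|.$$

Here we used $\gamma\ge1$ and the fact that the inner product has modulus at most 2. By Pinsker's inequality and the triangle inequality through the predictive law, $I_t$ is at least half the mean square of this distance. Thus $J_t\le CI_t$. By the chain rule, $\sum_{t\le T}\mathbb EI_t=I(\mathbf z;\mathcal F_T)$.

The vector $\mathbf z$ is Lipschitz in $(u,w,\arg g)$ with an absolute constant. Its range therefore has an $\epsilon$-net of size $M\le CND\epsilon^{-3}$. The history laws of two channels within distance $\epsilon$ have relative entropy at most $T\gamma\epsilon^2$. Comparing with the uniform mixture over the net gives

$$I(\mathbf z;\mathcal F_T)\le\ln M+T\gamma\epsilon^2.$$

Choose $\epsilon=(T\gamma)^{-1/2}$. Since $T\le N$ and $\gamma\le N$ for large $N$, we obtain $\sum_{t\le T}\mathbb EJ_t\le C\ln N$.

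Summing (17) over the slots after $\hat\tau$, and using (16) and the Cauchy-Schwarz inequality, gives

$$\sum_{t\le T}\mathbb E[(1-G_t)\mathbf 1\{\hat\tau<t\}]\le C\sqrt{DT\ln N}+CT/\sqrt D.$$

Adding the contribution of the slots up to $\hat\tau$ proves the lemma. ∎

*Proof of Theorem 3.* For (a), put $T=\min\{t,N\}$. By (3), we still have $T/(N/D+D\ln N)\to\infty$. For any fixed $x>0$, Lemma 3 gives

$$1-\mathbb E[G_t]\le\frac{\mathcal R_T}{N^2T}\le\frac{xN}{DT}+\mathbb P(\tau_\times>xN/D)+o(1).$$

By Appendix E, the right side tends to $S(x)$. Letting $x\to\infty$ proves (a).

For (b), both error terms in Lemma 3 are $o(N/D)$. Also, $G_t<1/\gamma$ before acquisition. Therefore

$$\Big(1-\frac1\gamma\Big)\sum_{t\le T}\mathbb P(\tau>t)\le\frac{\mathcal R_T}{N^2}\le\sum_{t\le T}\mathbb P(\tau_\times\ge t)+o(N/D).$$

By Appendix E and bounded convergence, both sides equal $(N/D)\big(\int_0^xS(s)\,ds+o(1)\big)$. This proves the regret formula.

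Finally, $1-\mathbb E[G_t]$ is nonincreasing. Its value at $T$ thus lies between its averages over the $\lfloor\epsilon N/D\rfloor$ slots after $T$ and before $T$. By the regret formula, these averages converge to the averages of $S$ over $[x,x+\epsilon]$ and $[x-\epsilon,x]$. Letting $\epsilon\to0$ gives $\mathbb E[G_T]\to1-S(x)$. ∎
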